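\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{A Constant Gap Between Field Characteristics in Fractional Linear Network Coding\\ with Two Unicast Sessions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai proved that the characteristics over which a multiple-unicast network has a rate $\frac{k}{n}$ fractional linear solution can form any finite or co-finite set $P$ of primes. The number of sessions in their networks grows with $n$ and depends on $P$. We show that, for every $\epsilon>0$ and every sufficiently large rational $\frac{k}{n}$, there is a network with two unicast sessions and unit capacity edges which achieves the rate $\frac{k}{n}$ over every characteristic in $P$, and whose linear capacity over every other finite field is at most $\frac{1+\epsilon}{\sqrt2}\cdot\frac{k}{n}$. We obtain the same gap between non-linear and linear coding. For the sum rate of degraded two-unicast networks, in which the first terminal can hear everything the second one hears, the factor $\sqrt2$ is the best possible. If a large number $K$ of sessions is allowed, every positive rational rate can be prescribed and the gap becomes $K^{1-o(1)}$.
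\end{abstract}

\section{Introduction}
Network coding, introduced by Ahlswede \textit{et al.} \cite{ahlswede}, lets the nodes of a network combine the symbols they receive. For a multicast, linear combinations reach the capacity in every characteristic \cite{li}. Other demands behave differently. The Fano network has a rate $1$ linear solution only in characteristic two, and the non-Fano network only in odd characteristics. By combining the two, Dougherty, Freiling and Zeger separated non-linear from linear coding \cite{insuff}.

Every finite or co-finite set $P$ of primes is the set of characteristics over which some network is linearly solvable. This was proved for scalar codes in \cite{poly} and for vector codes in \cite{rai}. Das and Rai \cite{das1} obtained it for multiple-unicast networks at an arbitrary rational rate $\frac{k}{n}$. Their networks have at least $(q+1)n$ sessions, where $q$ is the product of the primes in $P$ or in its complement. For the basic networks of that construction, the fraction of the rate that survives over a characteristic outside $P$ was later bounded by $\frac{6q-6}{6q-5}$ and $\frac{3q}{3q+1}$ \cite{das2}. These bounds tend to $1$. For the related Char-$m$ networks the true loss tends to zero, since the rate $\frac{m+2}{m+3}$ is achievable over every field \cite{charm}.

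Large losses are known when there are many sessions. Lexicographic products \cite{bkl} make the linear capacity outside any finite or co-finite set tend to zero \cite{pena}. For two given fields of different characteristics, Lubetzky and Stav \cite{ls} obtained a ratio $K^{1-o(1)}$ in index coding with $K$ receivers. For few sessions, Kamath \textit{et al.} \cite{kamath} reduced multiple-unicast solvability to two-unicast solvability at a particular pair of integer rates. That reduction concerns exact solvability, and it does not give a loss that is independent of $P$.

In this paper we show that two sessions suffice for such a loss. For every finite or co-finite $P$, every $\epsilon>0$, and all positive rationals $r_1,r_2$ whose maximum is large enough, we construct a two-unicast network which achieves $(r_1,r_2)$ over the characteristics in $P$, while every linear solution over another finite field has rates satisfying
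\begin{equation}\label{main}
R_1+R_2\le(1+\epsilon)\sqrt{r_1^2+r_2^2}.
\end{equation}
Thus, for $r_1=r_2=\frac{k}{n}$, about $29\%$ of the rate is lost, whatever the set $P$ and the block length. Some lower bound on the rate is necessary, because time sharing gives two connected sessions the rate $\frac12$ over every field. The construction also separates non-linear from linear coding by any factor below $\sqrt2$. For degraded two-unicast networks we determine which functions of the characteristic, constant outside a finite set, can be approximated up to scale by the linear sum capacity. They are exactly those whose maximum is at most $\sqrt2$ times their minimum. We do not determine the best factor for general two-unicast networks.

The proof draws on several earlier ideas. Our gadget is a direct extension of the construction in \cite{ls} from two fields to a set of primes. The underlying grid is of the kind used for multicut gaps in \cite{ssz}, on which codes were studied in \cite{blasiak}. The constant $\sqrt2$ is the integrality gap of the linear $3$-cut problem, found by B\'erczi \textit{et al.} \cite{berczi}. Edges of one network were replaced by sessions of another in \cite{bgs}. The quantity $\chi$ in our proof is the excess of a subsheaf, which Friedman \cite{friedman} related to the homology of covering graphs. His cover depends on the dimensions involved, and the same maps are used on all its sheets. Here one network has to defeat all block lengths and all choices of maps. The main new step is Lemma~\ref{transfer}, which turns a fractional cut into an upper bound on linear codes over the characteristics outside $P$.

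Section~\ref{sec2} fixes the definitions. Section~\ref{sec3} presents the gadget, and uses it to obtain every rational rate with a gap $K^{1-o(1)}$ for $K$ sessions. Section~\ref{sec4} proves the result for two sessions. Section~\ref{sec5} treats non-linear codes and degraded networks, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
A network is a finite directed acyclic graph. Parallel edges are allowed, and every edge has unit capacity. A $K$-unicast network has sources $s_1,\ldots,s_K$ without incoming edges and terminals $t_1,\ldots,t_K$ without outgoing edges, and $t_i$ demands the message of $s_i$. The remaining nodes are intermediate. We write $[K]=\{1,\ldots,K\}$.

In a linear code of block length $d$ over a finite field $\F$, the message of $s_i$ lies in $\F^{k_i}$, each edge carries a vector in $\F^d$, and every node applies linear maps to what it holds. The code is scalar if $d=1$. It is a solution with rates $R_i=k_i/d$ if every terminal recovers its message. A \emph{rate $\frac{k}{n}$ fractional linear solution} is a solution, of any block length, with all rates equal to $\frac{k}{n}$. By repeating a solution and setting some message symbols to zero, its rates can be lowered to any smaller rationals.

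The \emph{linear capacity} over $\F$ is the supremum of the common rates of linear solutions. The \emph{linear sum capacity} is the supremum of $\sum_iR_i$. If arbitrary finite alphabets and functions are allowed, these suprema are called the \emph{capacity} and the \emph{sum capacity}.

Consider a linear code on a two-unicast network. Let $X_j$ be the space of all assignments of vectors to the edges leaving $s_j$, and let $Y_i$ be the corresponding space for the edges entering $t_i$. The maps at the intermediate nodes determine transfer maps $H_{ij}:X_j\to Y_i$. Put
\[
\zeta(H)=\rk\begin{bmatrix}H_{11}\\H_{21}\end{bmatrix}
+\rk\begin{bmatrix}H_{21}&H_{22}\end{bmatrix}-\rk H_{21}.
\]
The next lemma is the linear form of a standard bound for deterministic interference channels \cite{elgamal}.

\begin{lemma}\label{zeta}
Every linear solution satisfies $k_1+k_2\le\zeta(H)$, even if $t_1$ is also given the symbols received by $t_2$.
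\end{lemma}
\begin{IEEEproof}
Let $U\subseteq X_1$ be the image of the encoder of $s_1$. Since $t_1$ decodes, $\dim U=k_1$ and $H_{11}$ is injective on $U\cap\ker H_{21}$. Hence
\begin{align*}
k_1&\le\dim H_{21}U+\dim H_{11}(\ker H_{21})\\
&=\dim H_{21}U+\rk\begin{bmatrix}H_{11}\\H_{21}\end{bmatrix}-\rk H_{21}.
\end{align*}
The decoder of $t_2$ maps the image of $[H_{21}\ H_{22}]$ onto $\F^{k_2}$ and vanishes on $H_{21}U$. So $k_2\le\rk[H_{21}\ H_{22}]-\dim H_{21}U$. Add the two inequalities.
\end{IEEEproof}

Two-unicast networks are joined \emph{in parallel} by merging their corresponding sources and terminals. The transfer maps of the result are direct sums, so $\zeta$ is additive under this operation.

\section{A multiple-unicast network having rate $\frac{k}{n}$ over a given set of characteristics and an arbitrarily small rate over the others}\label{sec3}
From now on $P$ is a finite or co-finite set of primes. The graph below is obtained by the polynomial method of Frankl and Wilson \cite{fw}, as in \cite{ls}.

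\begin{lemma}\label{graph}
There is a constant $c=c(P)$ such that, for all large $K$, there are a simple graph $G$ on $[K]$ and a positive integer $\rho\le\exp(c\sqrt{\log K\log\log K})$ with the following properties.
\begin{enumerate}
\item Over every finite field whose characteristic is in $P$, there is a $K\times K$ matrix $A$ of rank at most $\rho$, with unit diagonal, such that $A_{ij}=0$ for distinct non-adjacent $i,j$.
\item Over every other finite field, there is a $K\times K$ matrix $B$ of rank at most $\rho$, with unit diagonal, such that $B_{ij}=0$ for adjacent $i,j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Complementing both $P$ and $G$ exchanges the two properties, so let $P$ be finite. Take the least $\ell$ with $\ell^\ell\ge K$. Label the vertices by distinct elements of $[\ell]^\ell$, and let $x_{ij}$ be the Hamming distance between the labels of $i$ and $j$.

Let $f\in\mathbb{Q}[x]$ have degree at most $\kappa$ and map $\mathbb{Z}$ into a subring $R$ of $\mathbb{Q}$. By Newton's interpolation formula, $f$ is an $R$-linear combination of the polynomials $\binom{\ell-x}{l}$ with $0\le l\le\kappa$. The number $\binom{\ell-x_{ij}}{l}$ counts the sets of $l$ positions on which the two labels agree. The matrix of these numbers is therefore a sum of $\binom{\ell}{l}\ell^l$ zero-one matrices of rank at most one. So $(f(x_{ij}))$ has rank at most $(\ell^2+1)^\kappa$ over every field to which $R$ maps.

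For $p\in P$, let $Q_p$ be the least power of $p$ with $Q_p\ge\sqrt{\ell}$. Join distinct vertices $i,j$ if some $Q_p$ divides $x_{ij}$. In characteristic $p\in P$, use
\[
f(x)=\binom{x-1}{Q_p-1}.
\]
Here $f(0)=\pm1$. By Lucas' theorem, $f(x)\equiv0\pmod p$ for every positive integer $x$ not divisible by $Q_p$. Up to sign, this gives $A$. In a characteristic outside $P$, use
\[
f(x)=\prod_{p\in P}\binom{x/Q_p-1}{\lfloor\ell/Q_p\rfloor}.
\]
For each prime $p'\notin P$, binomial polynomials map $p'$-adic integers to $p'$-adic integers. Hence $f(\mathbb{Z})\subseteq\mathbb{Z}[1/p:p\in P]$. Moreover $f(0)=\pm1$, and $f$ vanishes at every multiple of any $Q_p$ in $[\ell]$. Up to sign, this gives $B$. All the degrees are $O(\sqrt\ell)$, and $\sqrt\ell\log\ell=O(\sqrt{\log K\log\log K})$.
\end{IEEEproof}

\begin{lemma}\label{block}
Let the characteristic lie outside $P$. Let $\Phi=(\Phi_{ij})_{i,j\in[K]}$ be a block matrix, with blocks of any sizes, such that $\Phi_{ij}=0$ for distinct non-adjacent $i,j$. Then $\sum_i\rk\Phi_{ii}\le\rho\rk\Phi$.
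\end{lemma}
\begin{IEEEproof}
The matrix $(B_{ij}\Phi_{ij})$ is block diagonal with blocks $\Phi_{ii}$. Write $B$ as a sum of at most $\rho$ matrices of rank one. This expresses $(B_{ij}\Phi_{ij})$ as a sum of at most $\rho$ matrices, each obtained from $\Phi$ by scaling rows and columns.
\end{IEEEproof}

The network $\cN_1$ has nodes $u$, $u'$, and $\alpha_i,\beta_i$ for $i\in[K]$. Its edges are:
\begin{enumerate}
\item $\rho$ parallel edges $(u,u')$;
\item $(\alpha_i,u)$ and $(u',\beta_i)$ for $i\in[K]$;
\item $(\alpha_j,\beta_i)$ for every ordered pair of adjacent vertices $i,j$.
\end{enumerate}
In a linear code of block length $d$, the map from the vectors held by the $\alpha_j$ to the vectors computed by the $\beta_i$ has the form
\begin{equation}\label{LS}
L+S,\qquad\rk L\le\rho d,
\end{equation}
where the block $S_{ij}$ is zero unless $i$ and $j$ are adjacent. In particular $S_{ii}=0$.

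If the characteristic is in $P$, a scalar code conveys a symbol $x_i$ from $\alpha_i$ to $\beta_i$ for all $i$ at once. Node $u$ sends $\rho$ symbols which determine $Ax$. Node $u'$ sends $(Ax)_i$ to $\beta_i$, which subtracts $A_{ij}x_j$ for each neighbour $j$ of $i$.

\begin{theorem}\label{many}
Let $P$ be a finite or co-finite set of primes and $\frac{k}{n}$ a positive rational. For all sufficiently large $K$, there is a $K$-unicast network which has a rate $\frac{k}{n}$ fractional linear solution over a finite field if and only if the characteristic is in $P$. Over the other finite fields its linear capacity is at most
\[
\left\lceil\frac{k}{n}\right\rceil\frac{\exp\big(2c(P)\sqrt{\log K\log\log K}\big)}{K}.
\]
\end{theorem}
\begin{IEEEproof}
Replace each edge of $\cN_1$ by $\lceil k/n\rceil$ parallel edges, and take $s_i=\alpha_i$ and $t_i=\beta_i$. Over a characteristic in $P$, the rate $\lceil k/n\rceil$ is achieved. Over another characteristic, consider a solution with block length $d$ and messages of length $k'$. Then $L+S$ is the identity and $\rk L\le\rho\lceil k/n\rceil d$. Lemma~\ref{block}, applied to $L=I-S$, gives $Kk'\le\rho^2\lceil k/n\rceil d$. This is the stated bound, which is less than $\frac{k}{n}$ for large $K$.
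\end{IEEEproof}

The exponent of $K$ cannot be improved, since routing one session at a time always achieves $1/K$ of the capacity.

\section{A two-unicast network having a given large rate $\frac{k}{n}$ iff the characteristic lies in a given set}\label{sec4}
Merging the sessions of $\cN_1$ into two does not preserve its bound. A merged source can precode its symbols, and a merged terminal does not care on which edge a symbol arrives. We therefore use many copies of $\cN_1$ to carry the edges of many copies of another network.

\subsection{The network $\cN_2(\cG)$}
Let $\cG$ be a two-unicast network with edge set $E$, and put $m=|E|$. By Lemma~\ref{graph} we can fix $K$ so large that
\begin{equation}\label{Kchoice}
2m\rho^2+1\le K.
\end{equation}
Put $T=2(mK+1)$, $C=Km(T+1)$ and $M=4C$. The elements of $\Sigma=[K]\times E\times[T]$ are called \emph{labels}. Let $\cW$ be the set of non-empty words of length at most $M$ over the alphabet $\Sigma$, and put $\Lambda=2C|\cW|$.

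A \emph{sheet} is an integer vector $\omega=(\omega_w)_{w\in\cW}$ with $0\le\omega_w<\Lambda^{|w|}$. For the empty word we set $\omega_\emptyset=1$. Let $\Omega$ be the set of sheets. For $\sigma\in\Sigma$ define $\pi_\sigma:\Omega\to\Omega$ by
\begin{equation}\label{pi}
\pi_\sigma(\omega)_{\sigma w}=(\omega_{\sigma w}+\omega_w)\bmod\Lambda^{|w|+1}
\end{equation}
for $0\le|w|<M$, leaving the coordinates of words that do not begin with $\sigma$ unchanged. This is a permutation, because $\omega$ can be recovered in order of increasing word length. (These maps come from the truncated Magnus representation of a free group.)

Call $\omega$ \emph{regular} if $\omega_w<\Lambda^{|w|}-\Lambda^{|w|-1}$ for all $w\in\cW$. For a regular sheet, the reduction in (\ref{pi}) has no effect. The fraction of sheets that are not regular is at most $|\cW|/\Lambda=1/(2C)$.

The network $\cN_2(\cG)$ is built as follows.
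\begin{enumerate}
\item Take a copy $\cG_{i,\omega}$ of $\cG$ for each $(i,\omega)\in[K]\times\Omega$. Join these $N=K|\Omega|$ copies in parallel.
\item For each \emph{position} $g=(e,t)\in E\times[T]$ and each $\omega\in\Omega$, take a copy of $\cN_1$, called the gadget $(g,\omega)$. All its nodes are intermediate.
\item Replace the edge $e$ of $\cG_{i,\omega}$ by $T+1$ edges, called its \emph{segments} $0,\ldots,T$. Segment $0$ starts at the tail of $e$ and segment $T$ ends at the head of $e$. For $\sigma=(i,e,t)$, segment $t-1$ ends at the node $\alpha_i$, and segment $t$ starts at the node $\beta_i$, of the gadget $((e,t),\pi_\sigma(\omega))$.
\end{enumerate}
Since $\pi_\sigma$ is a permutation, each node $\alpha_i$ or $\beta_i$ of a gadget meets exactly one segment. The network is acyclic: its parts can be ordered as in the graph obtained by subdividing each edge of $\cG$ with $T$ nodes.

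\begin{lemma}\label{transfer}
Let $(\lambda_e)_{e\in E}$ be non-negative lengths such that every path in $\cG$ from $s_1$ to $t_1$, from $s_2$ to $t_2$, or from $s_1$ to $t_2$ has length at least $1$. Let $\F$ be a finite field.
\begin{enumerate}
\item If the characteristic of $\F$ is in $P$ and $\cG$ has a scalar solution over $\F$ with rates $(a,b)$, then $\cN_2(\cG)$ has one with rates $(Na,Nb)$.
\item If the characteristic of $\F$ is not in $P$, then every linear code of block length $d$ on $\cN_2(\cG)$ satisfies
\[
\zeta(H)\le Nd\Big(1+\sum_{e\in E}\lambda_e\Big).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For the first part, let each gadget convey its symbols unchanged, and run the given solution on each copy of $\cG$.

For the second part, fix a code and put $D=d|\Omega|$, so that $Nd=KD$. We will find a subspace for each half of each edge of $\cG$ such that the code preserves these subspaces up to errors of total rank about $\rk H_{21}$. A random cut then gives the bound.

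Let $V_{i,e,t}=(\F^d)^\Omega$ be the space of assignments to segment $t$ of $e$ in the copies $\cG_{i,\omega}$, $\omega\in\Omega$. Put $V_{e,t}=\bigoplus_iV_{i,e,t}$. The gadgets at a position $g=(e,t)$ together define a map $F_g:V_{e,t-1}\to V_{e,t}$. By (\ref{LS}),
\begin{equation}\label{Fg}
F_g=L_g+S_g,\qquad\rk L_g\le\rho D,
\end{equation}
where the block $(i,j)$ of $S_g$ is zero unless $i,j$ are adjacent.

Let $Z_g\subseteq V_{e,t-1}\oplus V_{e,t}$ be the graph of $F_g$. For $i\in[K]$, let $Z_i\subseteq\bigoplus_{e,t}V_{i,e,t}$ consist of the assignments which satisfy the coding equations at the copies of the intermediate nodes of $\cG$, and which vanish on the segments leaving $s_2$ and on those entering $t_2$. No equation of a gadget is imposed on $Z_i$. Put
\[
Z=\bigoplus_iZ_i\oplus\bigoplus_gZ_g,\qquad\text{so that }\dim Z\le2CD.
\]
We write a label as $\sigma=(i,e,t)=(i,g)$ and put $W_\sigma=V_{i,e,t-1}\oplus V_{i,e,t}$. For $z\in Z$, let $r_\sigma z$ and $r'_\sigma z$ be the projections to $W_\sigma$ of its components $z_i$ and $z_g$, respectively. Define
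\[
\delta:Z\to\bigoplus_\sigma W_\sigma,\qquad\delta z=(r'_\sigma z-r_\sigma z)_\sigma.
\]
An element of $\ker\delta$ is an assignment to all segments which obeys the code at all intermediate nodes and vanishes in $X_2$ and $Y_2$. Thus $\ker\delta\cong\ker H_{21}$.

For a family $\Gamma$ of subspaces $\Gamma_\sigma\subseteq W_\sigma$, let $Z(\Gamma)$ be the space of $z\in Z$ such that $r_\sigma z$ and $r'_\sigma z$ lie in $\Gamma_\sigma$ for all $\sigma$. It is a direct sum of subspaces $Z_i(\Gamma)\subseteq Z_i$ and $Z_g(\Gamma)\subseteq Z_g$. Put
\[
\chi(\Gamma)=\dim Z(\Gamma)-\sum_\sigma\dim\Gamma_\sigma.
\]

\emph{Step 1: there is a family $\Gamma$ with}
\begin{equation}\label{step1}
\chi(\Gamma)\ge\dim\ker H_{21}-D.
\end{equation}
Let $U_0$ consist of the elements of $\ker\delta$ which vanish on every copy $\cG_{i,\omega}$ whose sheet is not regular. Those copies have at most $|\Omega|/2$ segments in total. Hence
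\[
\dim U_0\ge\dim\ker H_{21}-D/2.
\]
For $z\in U_0$ and a word $w$ with $|w|\le M$, define $z^w$ as follows. In each $z_i$, multiply the symbols of the copy $\cG_{i,\omega}$ by the integer $\omega_w$. In each $z_g$, multiply the symbols entering and leaving the gadget $(g,\omega)$ by $\omega_w$. Every equation defining $Z$ involves a single copy or a single gadget, so $z^w\in Z$.

We have $r'_\sigma z=r_\sigma z$. The part of this vector that lies on $\cG_{i,\omega}$ is multiplied by $\omega_w$ in $r_\sigma z^w$, and by $\pi_\sigma(\omega)_w$ in $r'_\sigma z^w$. Only regular sheets contribute, so (\ref{pi}) gives
\begin{equation}\label{shift}
r'_\sigma z^w-r_\sigma z^w=
\begin{cases}
r_\sigma z^{w'}&\text{if }w=\sigma w',\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Let $U_j$ be the span of all $z^w$ with $z\in U_0$ and $|w|\le j$. The spaces $U_0,\ldots,U_M$ increase inside $Z$. So some $j<M$ satisfies
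\[
\dim U_{j+1}-\dim U_j\le2CD/M=D/2.
\]
Put $\Gamma_\sigma=r_\sigma U_j$. By (\ref{shift}), $r'_\sigma U_j\subseteq\Gamma_\sigma$, so $U_j\subseteq Z(\Gamma)$. Also by (\ref{shift}), the vector $\delta z^{\sigma w}$ equals $r_\sigma z^w$ in the summand $W_\sigma$ and is zero in the others. Hence $\bigoplus_\sigma\Gamma_\sigma\subseteq\delta U_{j+1}$. As $\delta$ vanishes on $U_0$, we get
\[
\chi(\Gamma)\ge\dim U_j-(\dim U_{j+1}-\dim U_0),
\]
which proves (\ref{step1}).

\emph{Step 2: at one position on each edge, $\Gamma$ nearly splits into an input part and an output part.}
For $\sigma=(i,e,t)$, let $I_\sigma$ and $J_\sigma$ be the projections of $\Gamma_\sigma$ to $V_{i,e,t-1}$ and $V_{i,e,t}$. Let $O_\sigma=\{y:(0,y)\in\Gamma_\sigma\}$. There is a linear map $\phi_\sigma:I_\sigma\to V_{i,e,t}/O_\sigma$ such that $(x,y)\in\Gamma_\sigma$ exactly when $x\in I_\sigma$ and $y+O_\sigma=\phi_\sigma x$. Therefore
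\begin{equation}\label{dimG}
\begin{split}
\dim\Gamma_\sigma&=\dim I_\sigma+\dim O_\sigma\\
&=\dim I_\sigma+\dim J_\sigma-\rk\phi_\sigma.
\end{split}
\end{equation}
For $g=(e,t)$, let $\bar F_g,\bar L_g,\bar S_g$ be the maps from $\bigoplus_iI_{i,g}$ to $\bigoplus_iV_{i,e,t}/O_{i,g}$ induced by $F_g,L_g,S_g$. Put $\Delta_g=\bar F_g-\bigoplus_i\phi_{i,g}$. Then $Z_g(\Gamma)\cong\ker\Delta_g$, so
\begin{equation}\label{Zg}
\dim Z_g(\Gamma)=\sum_i\dim I_{i,g}-\rk\Delta_g.
\end{equation}
Next fix $i$, and list the spaces $V_{i,e,t}$ in a topological order of the segments. Suppose that an element of $Z_i(\Gamma)$ vanishes on all spaces preceding $V_{i,e,t}$. If $t\ge1$, its component in $V_{i,e,t}$ lies in $O_{i,e,t}$. If $t=0$, this component is zero unless $e$ leaves $s_1$. Adding these bounds over the list and over $i$ gives
\begin{equation}\label{Zi}
\sum_i\dim Z_i(\Gamma)\le\dim X_1+\sum_\sigma\dim O_\sigma.
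\end{equation}
By (\ref{dimG})--(\ref{Zi}), $\chi(\Gamma)\le\dim X_1-\sum_g\rk\Delta_g$. Since $\chi(\Gamma)\ge-D$ and $\dim X_1\le mKD$,
\[
\sum_g\rk\Delta_g\le(mK+1)D=TD/2.
\]
So, among any $T/2$ positions on an edge $e$, there is one with $\rk\Delta_g\le D$. Choose such a position $g(e)$ on each edge. For $g=g(e)$, the block matrix
\[
\bigoplus_i\phi_{i,g}-\bar S_g=\bar L_g-\Delta_g
\]
has rank at most $(\rho+1)D\le2\rho D$ by (\ref{Fg}). It has the zero pattern required in Lemma~\ref{block}, and its diagonal blocks are the $\phi_{i,g}$. Hence
\begin{equation}\label{small}
\sum_i\rk\phi_{i,g(e)}\le2\rho^2D.
\end{equation}
This is the only use of the assumption on the characteristic.

Call the labels $(i,g(e))$ \emph{chosen}. Form $\Gamma'$ by enlarging $\Gamma_\sigma$ to $I_\sigma\oplus J_\sigma$ for every chosen $\sigma$. Then $Z(\Gamma')\supseteq Z(\Gamma)$. By (\ref{Kchoice}), (\ref{step1}), (\ref{dimG}) and (\ref{small}),
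\begin{equation}\label{step2}
\chi(\Gamma')\ge\dim\ker H_{21}-KD.
\end{equation}

\emph{Step 3: subspaces that the code nearly preserves.}
Form $\cG'$ from $\cG$ by subdividing each edge $e$ with a node $g(e)$ into edges $e^-$ and $e^+$, in this order. If $g(e)=(e,t)$, let $e^-$ carry the space $V_{e,t-1}$ and let $e^+$ carry $V_{e,t}$. Both have dimension $KD$. In them we \emph{mark} the subspaces
\[
I_{e^-}=\bigoplus_iI_{i,g(e)},\qquad I_{e^+}=\bigoplus_iJ_{i,g(e)}.
\]
Each node $v$ of $\cG'$ has a map $F_v$ from the direct sum of its incoming spaces to the direct sum of its outgoing spaces. At $g(e)$ this is $F_{g(e)}$. At a node $v$ of $\cG$ it is the composition of three stages: the gadgets after the chosen positions on the incoming edges, the maps at the copies of $v$, and the gadgets before the chosen positions on the outgoing edges. At $s_j$ only the last stage is present, and the domain is $X_j$. At $t_i$ only the first is present, and the codomain is $Y_i$. These maps on $\cG'$ have the same transfer maps $H_{ij}$ as the code.

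Mark all of $X_1$ and $Y_1$, and the zero subspaces of $X_2$ and $Y_2$. Taking direct sums gives marked subspaces $I_v^{\rm in}$ and $I_v^{\rm out}$ in the domain and codomain of each $F_v$. Let $c_v$ be the codimension in $I_v^{\rm in}$ of
\[
Q_v=\{x\in I_v^{\rm in}:F_vx\in I_v^{\rm out}\}.
\]
We claim that
\begin{equation}\label{step3}
\sum_vc_v\le\rk H_{21}+KD.
\end{equation}
Let $Q$ be the space of $z\in Z(\Gamma')$ with $r_\sigma z=r'_\sigma z$ for every label $\sigma$ that is not chosen. The equation at $\sigma$ lowers the dimension by at most $\dim\Gamma'_\sigma$. Thus
\[
\dim Q\ge\chi(\Gamma')+\sum_f\dim I_f,
\]
where $f$ runs over the edges of $\cG'$. An element of $Q$ supplies an input to each $F_v$. The input is read from $z_{g(e)}$ if $v=g(e)$, and from the $z_i$ otherwise. It lies in $Q_v$, and these inputs determine the element. Hence
\[
\dim Q\le\sum_v\dim Q_v=\dim X_1+\sum_f\dim I_f-\sum_vc_v.
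\]
So $\sum_vc_v\le\dim X_1-\chi(\Gamma')$, and (\ref{step2}) gives (\ref{step3}).

\emph{Step 4: a random cut.}
By changing $F_v$ to zero on a complement of $Q_v$ in $I_v^{\rm in}$, we obtain a map $F'_v$ with $F'_vI_v^{\rm in}\subseteq I_v^{\rm out}$ and $\rk(F_v-F'_v)\le c_v$. In an acyclic network, a change of rank $c$ in the map at one node, or in the identity map along one edge, changes any transfer matrix by a matrix of rank at most $c$.

Give $e^-$ the length $\lambda_e$ and $e^+$ the length $0$. For $0\le\theta<1$, let $\cB_1$ be the set of nodes at distance at most $\theta$ from $s_1$. Let $\cB_2$ be the set of nodes at distance at most $\theta$ from $\{s_1,s_2\}$. Then $\cB_1\subseteq\cB_2$, no terminal is in $\cB_1$, and $t_2\notin\cB_2$. Write $\partial\cB$ for the set of edges leaving $\cB$.

First, replace $F_v$ by $F'_v$ for $v\in\cB_1$, and apply a projection with kernel $I_f$ along each $f\in\partial\cB_1$. Let the input in $X_2$ be zero. By induction in topological order, the edges with both ends in $\cB_1$ deliver marked vectors, and all other edges deliver zero. Both terminals then receive zero, so
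\[
\rk\begin{bmatrix}H_{11}\\H_{21}\end{bmatrix}
\le\sum_{v\in\cB_1}c_v+\sum_{f\in\partial\cB_1}\dim I_f.
\]
Second, starting again from the original maps, replace $F_v$ by $F'_v$ for $v\notin\cB_2$, and apply a projection onto $I_f$ along each $f\in\partial\cB_2$. For all inputs, every edge whose head is outside $\cB_2$ now delivers a marked vector. The output in $Y_2$ is then zero, so
\[
\rk[H_{21}\ H_{22}]
\le\sum_{v\notin\cB_2}c_v+\sum_{f\in\partial\cB_2}(KD-\dim I_f).
\]
No node occurs in both bounds. Adding them and using (\ref{step3}),
\[
\zeta(H)\le KD+\!\sum_{f\in\partial\cB_1}\!\dim I_f+\!\sum_{f\in\partial\cB_2}\!(KD-\dim I_f).
\]
Choose $\theta$ uniformly in $[0,1)$. The probability that an edge lies in $\partial\cB_1$ is at most its length, and the same holds for $\partial\cB_2$. Taking expectations gives $\zeta(H)\le KD(1+\sum_e\lambda_e)$, as required.
\end{IEEEproof}

\subsection{A grid network and the main theorem}
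Let $a,b$ be positive integers, and put $a'=a+1$ and $b'=b+1$. The network $\cG(a,b)$ has the following edges.
\begin{enumerate}
\item $e_{ij}$ for $0\le i\le a'$ and $0\le j\le b'$, with $(i,j)\ne(0,0)$. The edges $e_{i0}$ leave $s_1$ and the edges $e_{0j}$ leave $s_2$. All other ends of these edges are distinct intermediate nodes.
\item For $i,j\ge1$, an edge to the tail of $e_{ij}$ from the head of each of $e_{i-1,j}$, $e_{i,j-1}$ and $e_{i-1,j-1}$ that exists.
\item An edge from the head of $e_{ib'}$ to $t_1$ for $i\in[a']$, and from the head of $e_{a'j}$ to $t_2$ for $j\in[b']$.
\end{enumerate}

\begin{lemma}\label{grid}
Over every field, $\cG(a,b)$ has a scalar solution with rates $(a,b)$ which uses only addition and subtraction. It has lengths as in Lemma~\ref{transfer} with $\sum_e\lambda_e\le\sqrt{a^2+b^2}+3$.
\end{lemma}
\begin{IEEEproof}
Let the messages be $(x_1,\ldots,x_a)$ and $(y_1,\ldots,y_b)$, and put $x_0=x_{a'}=y_0=y_{b'}=0$. Let $e_{ij}$ carry $x_i+y_j$. Its tail computes this as
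\[
(x_{i-1}+y_j)+(x_i+y_{j-1})-(x_{i-1}+y_{j-1}).
\]
Then $t_1$ receives all the $x_i$, and $t_2$ receives all the $y_j$.

Put $h=\sqrt{a'^2+b'^2}$. Assign the weight $1$ to $e_{ij}$ for $i,j\ge1$, the weight $\max(h-b',i)$ to $e_{i0}$, and the weight $h-a'$ to each edge entering $t_2$. All other edges have weight zero.

A path from $s_1$ to $t_1$ meets every column $j\in[b']$, so its weight is at least $(h-b')+b'$. A path from $s_2$ to $t_2$ meets every row $i\in[a']$, so its weight is at least $a'+(h-a')$. A path from $s_1$ to $t_2$ which begins with $e_{i0}$ meets the rows $i+1,\ldots,a'$, so its weight is at least $i+(a'-i)+(h-a')$. Each of these bounds equals $h$.

Since $0\le h-b'\le a'$, the total weight is at most
\begin{multline*}
a'b'+b'(h-a')+\int_0^{a'}\max(h-b',x)\,dx+a'\\
=b'h+\frac{a'^2+(h-b')^2}{2}+a'=h^2+a'.
\end{multline*}
Dividing the weights by $h$ gives lengths whose sum is at most $h+1\le\sqrt{a^2+b^2}+\sqrt2+1$.
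\end{IEEEproof}

By Lemmas~\ref{transfer} and~\ref{grid}, the network $\cN_2(\cG(a,b))$ achieves $(Na,Nb)$ over the characteristics in $P$. Over the others it satisfies
\begin{equation}\label{basic}
\zeta(H)\le Nd\big(\sqrt{a^2+b^2}+4\big).
\end{equation}
By joining copies in parallel, we may replace $N$ in these two statements by any positive multiple of it.

\begin{theorem}\label{two}
For every finite or co-finite set $P$ of primes and every $\epsilon>0$, there is $r_0$ with the following property. For all positive rationals $r_1,r_2$ with $\max(r_1,r_2)\ge r_0$, there is a two-unicast network such that:
\begin{enumerate}
\item over every finite field whose characteristic is in $P$, it has a linear solution with rates $(r_1,r_2)$;
\item over every other finite field, the rates of every linear solution satisfy (\ref{main}).
\end{enumerate}
In particular, if $\epsilon<\sqrt2-1$ and $\frac{k}{n}\ge r_0$, there is a two-unicast network which has a rate $\frac{k}{n}$ fractional linear solution if and only if the characteristic is in $P$, and whose linear capacity is otherwise at most $\frac{1+\epsilon}{\sqrt2}\cdot\frac{k}{n}$.
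\end{theorem}
\begin{IEEEproof}
Fix an integer $\mu\ge12/\epsilon$. Let $N_0$ be a common multiple of the numbers $N$ belonging to the pairs $(a,b)\in[\mu]^2$, and put $r_0=\mu N_0$. Let $r=\max(r_1,r_2)\ge r_0$, and let $N$ now be the least multiple of $N_0$ with $N\ge r/\mu$. Then $N\le2r/\mu$.

The integers $a=\lceil r_1/N\rceil$ and $b=\lceil r_2/N\rceil$ lie in $[\mu]$. Take the network above for these $a$, $b$ and $N$. The first statement holds because $Na\ge r_1$ and $Nb\ge r_2$. For the second, Lemma~\ref{zeta} and (\ref{basic}) give
\[
R_1+R_2\le\sqrt{r_1^2+r_2^2}+6N\le\sqrt{r_1^2+r_2^2}+\epsilon r,
\]
which implies (\ref{main}). The last assertion is the case $r_1=r_2=\frac{k}{n}$.
\end{IEEEproof}

Unequal rates give a stronger effect on a single session. Choose $r_2/r_1$ large and then $\epsilon$ small. If the second session keeps its rate $r_2$ over a characteristic outside $P$, then (\ref{main}) leaves the first session an arbitrarily small fraction of $r_1$.

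\section{Non-linear codes, and degraded networks having a prescribed dependence on the characteristic}\label{sec5}
As in \cite{insuff}, combining two incompatible characteristics defeats all linear codes.

\begin{theorem}\label{nonlinear}
For every $\epsilon>0$ and every sufficiently large rational $r$, there is a two-unicast network whose capacity is at least $r$ and whose linear capacity over every finite field is at most $(1+\epsilon)r/\sqrt2$.
\end{theorem}
\begin{IEEEproof}
In $\cN_2(\cG(a,b))$, build the gadgets at the first $T/2$ positions of each edge from the set $\{2\}$, and the others from the set $\{3\}$. Use the same $K$ and $\rho$ for both. Every characteristic lies outside one of the two sets. In Step~2 of the proof of Lemma~\ref{transfer}, choose $g(e)$ among the $T/2$ positions belonging to that set. The rest of the proof is unchanged, so (\ref{basic}) holds over every finite field.

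Now run the code of Lemma~\ref{grid} with symbols in $\F_2^j$. A gadget of the first kind conveys these symbols directly. A gadget of the second kind injects them into $\F_3^{j'}$, where $2^j\le3^{j'}<3\cdot2^j$, conveys them over $\F_3$, and inverts the injection. Every edge needs at most $j+2$ bits. So the rates $\frac{j}{j+2}(Na,Nb)$ are achieved for every $j$. Choose $a$, $b$ and $N$ as in Theorem~\ref{two}, with $r_1=r_2=r$.
\end{IEEEproof}

Call a two-unicast network \emph{degraded} if all edges entering $t_2$ come from one intermediate node $u$, and the number of edges from $u$ to $t_1$ is at least the in-degree of $u$. For this class the factor $\sqrt2$ is exact. The upper bound follows from two known results.

The first is the generalized network sharing bound \cite[Theorem~1]{kamath}: if a set of edges meets all paths from $s_1$ to $t_1$, from $s_2$ to $t_2$ and from $s_1$ to $t_2$, then its size is at least the sum capacity.

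The second is the integrality gap of linear $3$-cut \cite{berczi}. In a directed graph with three distinguished nodes $x,y,z$, the least number of edges meeting all paths from $x$ to $y$, from $y$ to $z$ and from $x$ to $z$ is at most $\sqrt2$ times the optimum of the linear relaxation. By duality, that optimum is the largest total value of simultaneous fractional flows between the three pairs. (The edge form follows from the node-weighted form by subdividing edges.)

Apply the second result with $x=s_1$, $z=t_2$, and $y$ obtained by merging $t_1$ and $s_2$. A flow path from $x$ which reaches $y$ can be stopped there. Together with the first result, this gives the following.

\begin{lemma}\label{flow}
A two-unicast network with sum capacity $C_\Sigma$ carries simultaneous fractional flows from $s_1$ to $t_1$, from $s_2$ to $t_2$ and from $s_1$ to $t_2$, of total value at least $C_\Sigma/\sqrt2$.
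\end{lemma}

\begin{theorem}\label{profile}
Let $f$ be a positive function on the primes which is constant outside a finite set. The following are equivalent.
\begin{enumerate}
\item For every $\epsilon>0$, there are $r>0$ and a degraded two-unicast network whose linear sum capacity differs from $f(p)r$ by at most $\epsilon r$, for every prime $p$ and over every finite field of characteristic $p$.
\item $\max f\le\sqrt2\min f$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In a degraded network, the flow from $s_1$ to $t_2$ in Lemma~\ref{flow} can be redirected at $u$ to $t_1$. So routing, which is linear over every field, achieves $1/\sqrt2$ of the sum capacity. The linear sum capacities over two fields therefore differ by a factor of at most $\sqrt2$. Letting $\epsilon\to0$ shows that the first statement implies the second.

For the converse, scale $f$ so that $\max f=1$, and write
\[
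f(p)=\gamma(p)+\frac{1-\gamma(p)}{\sqrt2},\qquad0\le\gamma(p)\le1.
\]
Take large integers $J$ and $a$. For $j\in[J]$, the set $P_j=\{p:\gamma(p)\ge j/J\}$ is non-empty, and it is finite or co-finite. A prime $p$ belongs to exactly $\nu=\lfloor J\gamma(p)\rfloor$ of these sets. For each $P_j$ take the network of (\ref{basic}) with $b=a$ and a common value of $N$, and join these $J$ components in parallel. Turn $t_2$ into an intermediate node $u$. Join $u$ to each of $t_1$ and a new terminal $t_2$ by as many edges as enter $u$. The resulting network is degraded.

Fix a field of characteristic $p$. Every component satisfies $\zeta\le\dim X_1+\dim Y_2=2(a+1)Nd$. The $J-\nu$ components with $p\notin P_j$ also satisfy (\ref{basic}). Apply Lemma~\ref{zeta} to the parallel network, giving $t_1$ the symbols that enter $u$. The linear sum capacity is then at most
\begin{equation}\label{upper}
2aN\nu+\sqrt2\,aN(J-\nu)+4NJ.
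\end{equation}
On the other hand, each component with $p\in P_j$ achieves the sum rate $2aN$. Every other component achieves this sum rate over some field, since its set $P_j$ is non-empty. By Lemma~\ref{flow} and redirection at $u$, it contributes at least $\sqrt2\,aN$ by routing. So the linear sum capacity is within $4NJ$ of (\ref{upper}).

Put $r=2aNJ$. The linear sum capacity divided by $r$ differs from $f(p)$ by at most $1/J+2/a$. This is less than $\epsilon$ for large $J$ and $a$.
\end{IEEEproof}

For a non-empty set $P$, take $f=1$ on $P$ and $f=1/\sqrt2$ elsewhere. In the resulting networks, linear coding over a characteristic outside $P$ improves the sum rate of routing by an arbitrarily small proportion. Over a characteristic in $P$ it improves that rate by a factor arbitrarily close to $\sqrt2$, provided that $P$ omits at least one prime.

\section{Conclusion}\label{sec6}
For every finite or co-finite set of primes and every sufficiently large rational rate, two unicast sessions suffice to make that rate linearly achievable over exactly those characteristics. All other characteristics can be made to lose a factor arbitrarily close to $\sqrt2$. This factor is optimal for the sum rate of degraded networks, but we have not determined the optimal factor for general two-unicast networks. With a large number $K$ of sessions, any rational rate can be prescribed and the factor is $K^{1-o(1)}$. The two-session networks are explicit but very large, and it would be of interest to find small ones with a comparable gap.

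\end{document}
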